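\documentclass[final]{siamltex}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\usepackage{framed}
\usepackage{makecell}

\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\title{Solving separable convex optimization problems: Exact limits of the non-ergodic rate for sequential and parallel block updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xia and Li's faster prediction-correction framework [arXiv:2304.02465] solves $m$-block separable convex problems in Gauss-Seidel order, with a non-ergodic primal-dual gap of $O(1/t)$ after $t$ sweeps. We determine how far this bound can be improved by deterministic methods that access the objective through block subproblems, when the dimension is unrestricted and a bound on the Gram matrix of the initial block errors is known. For every schedule of sequential or parallel updates fixed in advance, the minimax gap equals the value of a semidefinite program, and a prediction-correction algorithm comes arbitrarily close to it. The Gram bound defines a closed polygon. Jacobi methods are governed by its perimeter, and Gauss-Seidel methods by its enclosing ellipsoid of least trace. If only the spectral norm of the Gram matrix is bounded and up to $p$ blocks are updated per round, the minimax gap after $tm/p$ rounds, $t\geq4$, has order $\sqrt m(\sqrt p+\log m)/t$, even when the blocks are selected adaptively. On this class, parallel speed-up is therefore linear for $p$ up to order $\log^2m$ and no further, while the algorithm of Zhang, Xia and Li has a worst-case gap of order at least $m/t$ for large $t$.
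\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SEPARABLE CONVEX OPTIMIZATION}{EXACT LIMITS OF THE NON-ERGODIC RATE}

\section{Introduction}
He and Yuan \cite{HY} obtained the $O(1/t)$ ergodic rate of the alternating direction method of multipliers (ADMM) by splitting each iteration into a prediction and a correction. Zhang, Xia and Li \cite{ZXL} moved this rate to the last iterate, by evaluating the subdifferential at a running average of the predictors. One of their main applications is a Gauss-Seidel algorithm, built on \cite{HXY}, for the following problem, on which the direct extension of ADMM may diverge \cite{CHYY}.

\begin{example}\label{E1}
Let $m\geq2$, let $f_i:\R^{n_i}\to\R\cup\{+\infty\}$ be closed, proper and convex, and let $A_i\in\R^{l\times n_i}$. Consider
\begin{equation}\label{P}\tag{P}
\min_x\Big\{f(x)=\sum_{i=1}^mf_i(x_i):~Ax=\sum_{i=1}^mA_ix_i=b\Big\},
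\end{equation}
with Lagrangian $L(x,\lambda)=f(x)-\lambda^T(Ax-b)$. The initial guess is a splitting $b=b_1+\dots+b_m$. The block errors of a solution $x^*$ are $z_i^*=A_ix_i^*-b_i$. They sum to zero, so they are the sides of a closed polygon.

Fix $\Lambda>0$ and an $m\times m$ matrix $\Gamma\succeq0$ with $\Gamma\one=0$. The class $\cP(\Gamma)$ consists of the problems \eqref{P}, of all dimensions, that have a saddle point $(x^*,\lambda^*)$ with
$$\big(\langle z_i^*,z_j^*\rangle\big)_{i,j}\preceq\Gamma,\qquad\|\lambda^*\|\leq\Lambda/2.$$
We measure accuracy by the primal-dual gap of \cite{ZXL}, taken at $x^*$ and maximized over a ball of multipliers:
$$\Gap(\hat x):=\max_{\|\lambda\|\leq\Lambda}L(\hat x,\lambda)-L(x^*,\hat\lambda)=f(\hat x)-f(x^*)+\Lambda\|A\hat x-b\|.$$
It does not depend on $\hat\lambda$, and it bounds both $|f(\hat x)-f(x^*)|$ and $\frac\Lambda2\|A\hat x-b\|$.
\end{example}

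\begin{example}\label{E2}
Let $\Pi=I-\one\one^T/m$ and $\Gamma=R^2\Pi$ with $R>0$. The condition on the block errors then says that their Gram matrix has spectral norm at most $R^2$. It holds, for instance, if they arise by centering $m$ orthogonal vectors of length at most $R$.
\end{example}

The order $1/t$ is optimal already for two blocks \cite{LL}. What may be improved in \cite{ZXL} is the factor in front of $1/t$, which depends on $m$ and on the block errors. Moreover, blocks can be updated in Gauss-Seidel order, in Jacobi order \cite{HHY}, or in groups, and upper bounds alone do not tell which choice is best.

The closest earlier work is that of Woodworth and Srebro \cite{WS}, which builds on \cite{AS}. They minimize a sum of $m$ convex $R$-Lipschitz functions over a ball of radius $\Lambda$, a dual form of \eqref{P}. The best error of a deterministic method after $tm$ proximal steps is of order $R\Lambda m/t$, and randomized methods essentially replace $m$ by $\sqrt m$. These bounds hold up to constant factors and do not use the angles between blocks. Recent lower bounds concern a particular algorithm \cite{CSYZZ} or first-order block-coordinate oracles \cite{LG}. Bredies et al.\ \cite{BCN} construct resolvent splittings with a prescribed sequential or parallel structure, and Bassett and Barkley \cite{BB} optimize within such a family by semidefinite programming. Exact minimax values are known for smooth minimization \cite{D} and for fixed-point problems \cite{PR}. We know of no published exact value for multi-block splitting. Table \ref{ta1} gives a comparison.

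\begin{table}
\caption{Bounds for deterministic methods after $tm$ block subproblems}\label{ta1}
\begin{center}\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
&Problems&Methods&Worst-case error\\\hline
\cite{LL}&$m=2$&ADMM type&$\Theta(1/t)$\\\hline
\cite{WS}&dual, Lipschitz&adaptive order&$\Theta(R\Lambda m/t)$\\\hline
\cite{ZXL}&\eqref{P}&one Gauss-Seidel algorithm&$O(1/t)$\\\hline
Theorem \ref{T0}&$\cP(R^2\Pi)$&the algorithm of \cite{ZXL}, large $t$&$\Omega(R\Lambda m/t)$\\\hline
Theorem \ref{T1}&$\cP(\Gamma)$&any fixed schedule&exact value\\\hline
Theorem \ref{T4}&$\cP(R^2\Pi)$&\makecell{adaptive, $p$ blocks\\per round, $t\geq4$}&$\Theta(R\Lambda\sqrt m(\sqrt p+\ln m)/t)$\\\hline
\end{tabular}
\end{center}
\end{table}

\noindent{\bf Contributions}~ All results concern the deterministic methods of Section \ref{s2.1}. These know $\Gamma$, $\Lambda$ and the number of rounds, and see $f$ only through block subproblems.
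\begin{itemize}
\item[1.] For every $\Gamma$ and every fixed finite schedule of sequential or parallel updates, we express the minimax gap as a semidefinite program (Theorem \ref{T1}). Its feasible points give non-ergodic prediction-correction algorithms. Its multipliers give hard problems for every method, whatever correction step and memory it uses.
\item[2.] After $t$ Jacobi sweeps, the minimax gap is $\Lambda/(2t)$ times the perimeter of the polygon defined by $\Gamma$. After $t\geq2$ Gauss-Seidel sweeps it lies between $\Lambda\rho/t$ and $\Lambda\rho/(t-1)$, where $\rho^2$ is the least sum of squared semi-axes of an ellipsoid that contains the polygon (Theorem \ref{T2}).
\item[3.] On $\cP(R^2\Pi)$ we also treat methods that select up to $p$ blocks per round adaptively. After $tm/p$ rounds, $t\geq4$, their minimax gap has order $R\Lambda\sqrt m(\sqrt p+\ln m)/t$ (Theorem \ref{T4}). Among fixed sequential orders, the cyclic one has the best leading constant as $m,t\to\infty$ (Theorem \ref{T3}).
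\item[4.] On the same class and for large $t$, the Gauss-Seidel algorithm of \cite{ZXL} misses the optimum by a factor of order at least $\sqrt m/\ln m$, for every penalty parameter (Theorem \ref{T0}).
\end{itemize}

Several tools are borrowed. Our algorithm combines the prediction step of \cite{ZXL} with a quadratic estimate sequence in the spirit of \cite{N}. Reading hard problems off Gram matrices is the idea of performance estimation \cite{D,DT}, and the rotation argument goes back to \cite{NY}. The division of a run into stages in which half of the blocks are idle is from \cite{WS}. The quantity $\rho$ is studied in differential privacy by Nikolov and Tang \cite{NT}.

\section{Zhang, Xia and Li's algorithm among block splitting methods}
\subsection{Block splitting methods}\label{s2.1}
A \emph{call} to block $i$, with data $q\in\R^l$ and $\beta>0$, returns a point of
\begin{equation}\label{call}
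\arg\min_{x_i}\Big\{f_i(x_i)+\frac\beta2\|A_ix_i-q\|^2\Big\}.
\end{equation}
As usual for ADMM, we consider only problems for which these minimizers exist.

A \emph{method} runs for $K$ rounds. In round $k$ it selects a batch $B_k\subset\{1,\dots,m\}$ and makes one call to each $i\in B_k$, in parallel. At the end it outputs a point $\hat x$. All choices are arbitrary deterministic functions of $A_i$, $b_i$, $\Gamma$, $\Lambda$, $K$ and the answers of earlier rounds. We require that each block be called at least once, since otherwise the method has seen no point of its domain.

The sequence $\sigma=(B_1,\dots,B_K)$ is the \emph{schedule}. A Jacobi sweep is the single batch $\{1,\dots,m\}$, and a Gauss-Seidel sweep is $\{1\},\dots,\{m\}$. We put
$$\cE(\sigma,\Gamma):=\inf_{\text{methods with schedule }\sigma}~\sup_{\cP(\Gamma)}~\Gap(\hat x).$$
We define $\cE_{p,K}(\Gamma)$ in the same way for $K$-round methods that choose their batches adaptively, subject to $|B_k|\leq p$.

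\subsection{A lower bound for the faster Gauss-Seidel algorithm}
The algorithm of \cite[Section 4.2]{ZXL} is such a method. It has parameters $\beta>0$, $\alpha\in(0,1)$ and $\tau^k=1/(k+1+\nu)$, where $k=0,1,\dots$ counts sweeps. We allow any $\nu\geq0$. Write
$$\widetilde x^k=\frac1{\tau^k}\breve x^k-\frac{1-\tau^k}{\tau^k}\breve x^{k-1},\qquad\Delta_i^k=A_i(\widetilde x_i^k-x_i^k),\qquad\Delta_{m+1}^k=0.$$
In terms of optimality conditions, one sweep is as follows.
\begin{framed}
\noindent{\bf[Prediction step.]} For $i=1,\dots,m$ in turn, compute $\breve x_i^k$ from
\begin{equation}\label{ZP}
A_i^T\Big(\lambda^k-\beta\sum_{j\leq i}\Delta_j^k\Big)\in\partial f_i(\breve x_i^k).
\end{equation}
\noindent{\bf[Correction step.]} Set
\begin{equation}\label{ZC}
\begin{aligned}
A_ix_i^{k+1}&=A_ix_i^k+\alpha(\Delta_i^k-\Delta_{i+1}^k),\\
\lambda^{k+1}&=\lambda^k-\beta(A\widetilde x^k-b)-\alpha\beta\Delta_1^k.
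\end{aligned}
\end{equation}
\end{framed}

\begin{theorem}\label{T0}
There is an absolute constant $c>0$ with the following property. Let $m\geq4$ and $t\geq\max\{m,\nu\}$. For all $\beta$ and $\alpha$ as above there is a problem in $\cP(R^2\Pi)$, with $b_i=0$, on which $t$ sweeps of \eqref{ZP}-\eqref{ZC} started at zero give
$$\Gap(\breve x^{t-1})\geq cR\Lambda m/t.$$
\end{theorem}
\begin{proof}
We use two problems with scalar blocks, $A_i=1$ and $b_i=0$. Their subproblems have unique solutions, so it suffices to exhibit sequences that satisfy \eqref{ZP}-\eqref{ZC}. Note that $\breve x^k=\tau^k\sum_{j\leq k}\widetilde x^j$ and $\one^Tx^{k+1}=\one^Tx^k+\alpha\Delta_1^k$. Hence
\begin{equation}\label{lam}
\lambda^k=-\beta\sum_{j<k}\one^T\widetilde x^j-\beta\one^Tx^k.
\end{equation}

First let $f_i(x_i)=\frac\Lambda2|x_i-\delta|$ with $\delta=\Lambda/(10\beta mt)$. A saddle point is $x^*=0$, $\lambda^*=-\Lambda/2$. Try $\breve x^k=\delta\one$, that is, $\widetilde x^0=(1+\nu)\delta\one$ and $\widetilde x^k=\delta\one$ for $k\geq1$. By \eqref{ZC}, $x_i^{k+1}$ is a convex combination of $x_i^k$ and $x_{i+1}^k$ if $i<m$, and of $x_m^k$ and $\widetilde x_m^k$ if $i=m$. So $x_i^k\in[0,(1+\nu)\delta]$. By \eqref{lam}, for $k<t$ the left side of \eqref{ZP} has modulus at most
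$$\beta m\delta(k+2+3\nu)\leq5\beta m\delta t=\Lambda/2.$$
Thus \eqref{ZP} holds, and the gap is $\Lambda m\delta/2=\Lambda^2/(20\beta t)$.

Next let $\varphi$ be the $C^2$ function equal to $\sin^3(2\pi s)$ on $[0,1]$ and to zero elsewhere. Put $g_i=\epsilon\varphi(\frac{i-1}{m-1})$ for $0\leq i\leq m+1$, $r=R/\sqrt m$, $x_i^*=-r\operatorname{sign}g_i$, and
$$f_i(x_i)=|g_i|\,|x_i-x_i^*|+\max\{|x_i|-r,0\}.$$
Since $g_{m+1-i}=-g_i$, the point $x^*$ is feasible. It is a solution with multiplier $0$, and $\|x^*\|\leq R$. Try $\lambda^k=0$ and $\Delta_i^k=(g_{i-1}-g_i)/\beta$. As $g_0=g_1=g_m=g_{m+1}=0$, \eqref{ZC} holds with $x_i^k=k\alpha(g_{i+1}-2g_i+g_{i-1})/\beta$. Using $t\geq m$, we get $|\widetilde x_i^k|\leq C\epsilon t/(\beta m^2)$ for $k<t$, with an absolute constant $C$. Choose $\epsilon=\beta m^2r/(2Ct)$. Then $|\breve x_i^k|\leq r/2$, so $f_i'(\breve x_i^k)=g_i$, which is \eqref{ZP}. The average of $|g_i|/\epsilon$ is positive for each $m\geq4$ and has a positive limit. So the gap is at least $\frac r2\sum_i|g_i|\geq c'\beta m^2R^2/t$, with an absolute constant $c'>0$.

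The larger of the two bounds is at least their geometric mean.
\end{proof}

\section{Optimal prediction-correction framework}\label{s3}
Dividing $f$ by $\Lambda$, we may assume that $\Lambda=1$, and we do so in this section except in the statement of Theorem \ref{T1}. Fix a schedule $\sigma$ that contains every block. The framework uses the following parameters.
\begin{framed}
\noindent{\bf[Parameter condition.]} Choose a symmetric $D\in\R^{m\times m}$, a number $\eta$, and nonnegative numbers $\omega_{k,i}$, $a_{k,i}$, $d_{k,i}$ that vanish for $i\notin B_k$. For $0\leq k\leq K$ define $s_k\in\R^m$ and $H_k$ by
$$s_{k,i}=\sum_{j\leq k}\omega_{j,i},\qquad H_k=\begin{pmatrix}D&-s_k\\-s_k^T&\eta\end{pmatrix}.$$
For all $i$ and $1\leq k\leq K$ we require
\begin{equation}\label{C1}\tag{C1}
s_K=\one,\qquad a_{k,i}d_{k,i}\geq\omega_{k,i}^2,
\end{equation}
\begin{equation}\label{C2}\tag{C2}
G_k:=\frac12\Big[H_{k-1}+H_k-\Diag\Big(a_{k,1},\dots,a_{k,m},\sum_id_{k,i}\Big)\Big]\succeq0.
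\end{equation}
\end{framed}

These are semidefinite constraints. We shall show that the minimax gap is
\begin{equation}\label{SDP}
\kappa(\sigma,\Gamma):=\inf\Big\{\frac12\big(\tr(D\Gamma)+\eta\big):~\eqref{C1},~\eqref{C2}\Big\}.
\end{equation}
The matrices $H_{k-1}-G_k$ and $H_k-G_k$ are sums over $i$ of the positive semidefinite blocks $\frac12\left(\begin{smallmatrix}a_{k,i}&\pm\omega_{k,i}\\\pm\omega_{k,i}&d_{k,i}\end{smallmatrix}\right)$, placed in rows and columns $i$ and $m+1$. Hence all $H_k\succeq0$, and in particular $D\succeq0$ and $\eta\geq0$. Adding $\epsilon I$ to $D$ and $\epsilon$ to $\eta$ makes all $G_k$ and $H_k$ positive definite. The algorithm uses such strictly feasible parameters.

Its state is $w^k=(z_1^k,\dots,z_m^k,\lambda^k)\in(\R^l)^{m+1}$, with $w^1=0$. Matrices act on it blockwise, and $e_i$ denotes a coordinate vector.
\begin{framed}
\noindent{\bf[Prediction step.]} For all $i$ with $\omega_{k,i}>0$, in parallel, put $\tau=\omega_{k,i}/s_{k,i}$ and $\beta_{k,i}=\sqrt{a_{k,i}/d_{k,i}}$, and compute
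\begin{equation}\label{OP}\tag{OPS}
\breve x_i^k\in\arg\min_{x_i}\Big\{f_i(x_i)-x_i^TA_i^T\lambda^k+\frac{\beta_{k,i}\tau}2\|\ell(x_i)-z_i^k\|^2\Big\},
\end{equation}
where $\ell(x_i)=\frac1\tau A_ix_i-\frac{1-\tau}\tau A_i\breve x_i^{k-1}-b_i$. Set $\widetilde z_i^k=\ell(\breve x_i^k)$. For the other blocks keep $\breve x_i^k=\breve x_i^{k-1}$.

\noindent{\bf[Correction step.]} Set
\begin{equation}\label{OC}\tag{OCS}
w^{k+1}=w^k-H_k^{-1}\sum_i\omega_{k,i}\,(e_{m+1}-\beta_{k,i}e_i)\otimes(\widetilde z_i^k-z_i^k).
\end{equation}
\end{framed}

\begin{remark}
Step \eqref{OP} is a call \eqref{call}. It is the faster prediction of \cite{ZXL} with a separate sequence $\tau$ for each block. The first update of a block has $\tau=1$, so $\breve x^0$ plays no role. In contrast with \cite{HY,ZXL}, the metric $H_k$ changes in every round. Sums over $i$ and $k$ omit the terms with $\omega_{k,i}=0$.
\end{remark}

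\subsection{Non-ergodic upper bound}
Put $\widetilde\lambda_i^k=\lambda^k-\beta_{k,i}(\widetilde z_i^k-z_i^k)$. For $w=(z_1,\dots,z_m,\lambda)$ let
$$\Phi_k(w)=\frac12\|w\|_{H_0}^2-\sum_{j\leq k}\sum_i\omega_{j,i}\langle\widetilde\lambda_i^j-\lambda,\widetilde z_i^j-z_i\rangle.$$

\begin{lemma}\label{L1}
For $0\leq k\leq K$, the function $\Phi_k$ is nonnegative and is minimized at $w^{k+1}$.
\end{lemma}
\begin{proof}
The function $\Phi_k$ is quadratic with Hessian $H_k\succ0$. The claim is clear for $k=0$. Assume it for $k-1$. Then $\nabla\Phi_k(w^k)$ is the sum in \eqref{OC}, so $w^{k+1}$ minimizes $\Phi_k$.

Write $w^k-w=(z',\lambda')$ and $\beta=\beta_{k,i}$. We have $\widetilde\lambda_i^k+\beta\widetilde z_i^k=\lambda^k+\beta z_i^k$, and \eqref{C1} gives $\omega_{k,i}\beta\leq a_{k,i}$ and $\omega_{k,i}/\beta\leq d_{k,i}$. The inequality $4\beta\langle u,v\rangle\leq\|u+\beta v\|^2$ now yields
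\begin{align*}
\omega_{k,i}\langle\widetilde\lambda_i^k-\lambda,\widetilde z_i^k-z_i\rangle
&\leq\frac{\omega_{k,i}}{4\beta}\|\lambda'+\beta z_i'\|^2\\
&\leq\frac14\big(a_{k,i}\|z_i'\|^2+2\omega_{k,i}\langle z_i',\lambda'\rangle+d_{k,i}\|\lambda'\|^2\big).
\end{align*}
Subtract these terms from $\Phi_{k-1}(w)=\Phi_{k-1}(w^k)+\frac12\|w-w^k\|_{H_{k-1}}^2$. The result is $\Phi_k(w)\geq\Phi_{k-1}(w^k)+\frac12\|w-w^k\|_{G_k}^2\geq0$.
\end{proof}

\begin{theorem}[Non-ergodic upper bound]\label{TU}
For strictly feasible parameters and every problem in $\cP(\Gamma)$, the last iterate of \eqref{OP}-\eqref{OC} satisfies
$$\Gap(\breve x^K)\leq\frac12\big(\tr(D\Gamma)+\eta\big).$$
\end{theorem}
\begin{proof}
Optimality in \eqref{OP} means $A_i^T\widetilde\lambda_i^k\in\partial f_i(\breve x_i^k)$. Test this subgradient at $x_i^*$ with weight $\omega_{k,i}$, and at $\breve x_i^{k-1}$ with weight $s_{k-1,i}$, dropping terms of weight zero. This gives
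$$s_{k,i}f_i(\breve x_i^k)-s_{k-1,i}f_i(\breve x_i^{k-1})-\omega_{k,i}f_i(x_i^*)\leq\omega_{k,i}\langle\widetilde\lambda_i^k,\widetilde z_i^k-z_i^*\rangle.$$
Moreover $\sum_k\omega_{k,i}\widetilde z_i^k=A_i\breve x_i^K-b_i$ and $\sum_iz_i^*=0$. Summing over $k$ and $i$, we obtain for every $\lambda$
$$f(\breve x^K)-f(x^*)-\lambda^T(A\breve x^K-b)\leq\Phi_0(z^*,\lambda)-\Phi_K(z^*,\lambda)\leq\Phi_0(z^*,\lambda).$$
For $\|\lambda\|\leq1$ the last term is at most $\frac12(\tr(D\Gamma)+\eta)$, because $D\succeq0$ and $\eta\geq0$.
\end{proof}

\subsection{Matching lower bound}
\begin{definition}
A certificate for $\sigma$ consists of a Euclidean space $\cX$, subspaces $\{0\}=V_0\subset\dots\subset V_K\subset\cX$, subspaces $W_{k,i}$ with $V_{k-1}\subset W_{k,i}\subset V_k$ for $i\in B_k$, a unit vector $y$, and vectors $z_1,\dots,z_m$ with Gram matrix $\preceq\Gamma$. Let $c_{k,i}$ be the projection of $z_i$ onto $W_{k,i}$. The value of the certificate is
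$$\sum_{i=1}^m~\min_{k:\,i\in B_k}\langle y,c_{k,i}\rangle\qquad(\min\emptyset=+\infty).$$
A family of certificates indexed by schedules is causal if $\cX$ and the $V_k$ are common to all of them and each $c_{k,i}$ depends only on $B_1,\dots,B_k$.
\end{definition}

Since $\Gamma\one=0$, the vectors $z_i$ of a certificate sum to zero.

\begin{lemma}\label{L2}
\begin{itemize}
\item[\textnormal{(1)}] If $\sigma$ has a certificate of value at least $v$, then $\cE(\sigma,\Gamma)\geq v$.
\item[\textnormal{(2)}] If the $K$-round schedules with $|B_k|\leq p$ have a causal family of certificates of value at least $v$, then $\cE_{p,K}(\Gamma)\geq v$.
\end{itemize}
\end{lemma}
\begin{proof}
A single certificate is a causal family, so we treat both parts together. Fix $\epsilon\in(0,1)$. Replace $\cX$ by $\cX\oplus\cX$ and $z_i$ by $(\sqrt{1-\epsilon}\,z_i,\sqrt\epsilon\,z_i)$, keeping $y$ and all subspaces in the first summand. The Gram matrix is unchanged, and the value is multiplied by $\sqrt{1-\epsilon}$. Now each $z_i$ is zero or lies outside $V_K$. Put
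$$C_{k,i}=\operatorname{conv}\{c_{j,i}:j\leq k,~i\in B_j\},\qquad C_i=\operatorname{conv}(C_{K,i}\cup\{z_i\}).$$
Then $C_i\cap V_K=C_{K,i}$ for every block that is called.

For fixed $i$ the spaces $W_{k,i}$ increase with $k$. So the projection onto $W_{k,i}$ maps $C_i$ onto $C_{k,i}\subset C_i$, and it does not increase distances to points of $V_{k-1}$. Therefore
\begin{equation}\label{chain}
\operatorname{proj}_{C_i}(u)=\operatorname{proj}_{C_{k,i}}(u)\in V_k\qquad\text{for }u\in V_{k-1},~i\in B_k.
\end{equation}

Take $l=\dim\cX+m(K+1)$, $A_i=I_l$ and $b_i=0$. We run a given method and construct a linear isometry $U:\cX\to\R^l$ along the way. Before round $k$, $U$ is known on $V_{k-1}$. When the method has announced $B_k$ and its vectors $q$, we extend $U$ to $V_k$ so that $U(V_k\cap V_{k-1}^\perp)$ is orthogonal to all vectors $q$ announced so far. We answer a call to block $i$ by $U\operatorname{proj}_{C_{k,i}}(u)$, where $u=(U|_{V_{k-1}})^Tq$. Causality makes this answer well defined. After the output, we extend $U$ to $\cX$ so that $U(V_K^\perp)$ is orthogonal to all $q$ and all $\hat x_i$. The choice of $l$ leaves room for these extensions.

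Now take the certificate of the schedule that occurred, and let $f_i$ be the indicator function of $UC_i$. The point $x_i^*=Uz_i$, $\lambda^*=0$ is a saddle point, so the problem is in $\cP(\Gamma)$. A call in round $k$ has $U^Tq=u\in V_{k-1}$, and its true answer is $U\operatorname{proj}_{C_i}(u)$. By \eqref{chain}, this is the answer we gave. So the method outputs $\hat x$ on this problem.

If some $\hat x_i\notin UC_i$, the gap is infinite. Otherwise $U^T\hat x_i\in C_i\cap V_K=C_{K,i}$, and
$$\Gap(\hat x)=\Big\|\sum_i\hat x_i\Big\|\geq\sum_i\langle y,U^T\hat x_i\rangle\geq\sqrt{1-\epsilon}\,v.$$
Let $\epsilon\to0$.
\end{proof}

\begin{remark}
Infinite values are not essential. By Hoffman's error bound there is a $\gamma$ such that $\operatorname{dist}(u,C_{K,i})\leq\gamma\operatorname{dist}(u,C_i)$ for all $u\in V_K$, all called blocks and all of the finitely many schedules. The proof then works for $f_i=\gamma\operatorname{dist}(\cdot,UC_i)$. Indeed, the answers are determined by $\beta$, $q$ and the projection of $q$, and $f_i(\hat x_i)+\langle y,U^T\hat x_i\rangle\geq\min_k\langle y,c_{k,i}\rangle$.
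\end{remark}

\begin{lemma}\label{L3}
Let $\cX=\cX_1\oplus\dots\oplus\cX_K$, $V_k=\cX_1\oplus\dots\oplus\cX_k$, $y=(y_k)_k$ and $z_i=(z_{k,i})_k$. For $W_{k,i}=V_{k-1}\oplus\operatorname{span}\{\|y_k\|z_{k,i}+\|z_{k,i}\|y_k\}$ we have
\begin{equation}\label{layer}
\langle y,c_{k,i}\rangle=\sum_{j<k}\langle y_j,z_{j,i}\rangle+\frac12\big(\langle y_k,z_{k,i}\rangle+\|y_k\|\|z_{k,i}\|\big).
\end{equation}
\end{lemma}
\begin{proof}
If the spanning vector is nonzero, it bisects the angle $\theta$ between $y_k$ and $z_{k,i}$, so $\cX_k$ contributes $\|y_k\|\|z_{k,i}\|\cos^2(\theta/2)$. If it is zero, so is the last term of \eqref{layer}.
\end{proof}

\begin{theorem}[Exact minimax gap]\label{T1}
For every $\Gamma$ as in Example \ref{E1} and every fixed schedule $\sigma$ that contains all blocks,
$$\cE(\sigma,\Gamma)=\Lambda\,\kappa(\sigma,\Gamma).$$
\end{theorem}
\begin{proof}
Theorem \ref{TU} gives $\cE\leq\kappa$. For the converse we construct a certificate of value $\kappa$. The set \eqref{C1} is convex, the constraints \eqref{C2} are strictly feasible (take $D=\eta I$ with $\eta$ large), and $0\leq\kappa<\infty$. By Lagrange duality there are matrices $Y_k\succeq0$ with
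$$\kappa=\inf_{\eqref{C1}}\ \frac12\Big(\tr(D\Gamma)+\eta-\sum_k\tr(Y_kG_k)\Big).$$
Write $Y_k$ as the Gram matrix of vectors $z_{k,1},\dots,z_{k,m},-y_k$ in $\cX_k=\R^{m+1}$, and assemble $y$ and $z_i$ as in Lemma \ref{L3}. The variables $D$ and $\eta$ are free, so their coefficients vanish. This says that the $z_i$ have Gram matrix $\Gamma$ and that $\|y\|=1$. What remains is
$$\kappa=\inf_{\eqref{C1}}\sum_{k,i}\Big[\frac{a_{k,i}\|z_{k,i}\|^2+d_{k,i}\|y_k\|^2}4-\frac{s_{k-1,i}+s_{k,i}}2\langle y_k,z_{k,i}\rangle\Big].$$
The infimum of the first term over $a_{k,i},d_{k,i}$ is $\frac12\omega_{k,i}\|y_k\|\|z_{k,i}\|$. Since $\sum_iz_{k,i}=0$, the coefficient of $\langle y_k,z_{k,i}\rangle$ may be replaced by
$$1-\frac{s_{k-1,i}+s_{k,i}}2=\frac12\omega_{k,i}+\sum_{j>k}\omega_{j,i}.$$
Collecting the coefficient of each weight and using \eqref{layer}, we find
$$\kappa=\min_\omega\sum_{k,i}\omega_{k,i}\langle y,c_{k,i}\rangle=\sum_i\min_{k:\,i\in B_k}\langle y,c_{k,i}\rangle.$$
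Lemma \ref{L2}(1) completes the proof.
\end{proof}

\section{Applications}
We first evaluate \eqref{SDP} for the classical schedules. We then turn to Example \ref{E2}, where we optimize over fixed schedules and over adaptive ones.

\subsection{Jacobi and Gauss-Seidel sweeps}
For a finite set $X\subset\R^m$ let
$$\rho_0(X)=\inf\{\sqrt{\tr E}:~E\succ0,~x^TE^{-1}x\leq1\text{ for all }x\in X\}.$$
Here $\tr E$ is the sum of the squared semi-axes of an enclosing ellipsoid centered at $0$. Put $Z=\Gamma^{1/2}$ and $u_j=e_1+\dots+e_j$, with $u_0=0$. Since $Z\one=0$, the points $Zu_0,\dots,Zu_m$ form a closed polygon whose sides have Gram matrix $\Gamma$. Its perimeter and the size of its best enclosing ellipsoid are
$$\operatorname{per}(\Gamma)=\sum_i\sqrt{\Gamma_{ii}},\qquad\rho(\Gamma)=\inf_{o\in\R^m}\rho_0(\{Zu_j-o:0\leq j\leq m\}).$$
For weights $\omega$ with $s_K=\one$, write $r(\omega)=\rho_0(\{Zs_0,\dots,Zs_K\})$.

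\begin{lemma}\label{L4}
\begin{itemize}
\item[\textnormal{(1)}] $\kappa(\sigma,\Gamma)\geq\inf_\omega r(\omega)$, with equality if every batch is a single block.
\item[\textnormal{(2)}] For all $(\omega,a,d)$ satisfying \eqref{C1},
$$\kappa(\sigma,\Gamma)\leq r(\omega)+\frac14\Big(\sum_i\Gamma_{ii}\max_ka_{k,i}+\max_k\sum_id_{k,i}\Big).$$
\end{itemize}
\end{lemma}
\begin{proof}
Feasible parameters have $H_k\succeq0$, hence $\eta D\succeq s_ks_k^T$. So $E=\eta ZDZ+\epsilon I$ encloses all $Zs_k$, and $r(\omega)\leq\sqrt{\eta\tr(D\Gamma)}\leq\frac12(\tr(D\Gamma)+\eta)$. This is the inequality in (1).

Conversely, let $E$ enclose all $Zs_k$, and put
$$D=\frac{(ZE^{-1}Z+\epsilon I)^{-1}}{\sqrt{\tr E}},\qquad\eta=(1+2m\epsilon)\sqrt{\tr E}.$$
Since $\|s_k\|^2\leq m$, we have $s_k^TD^{-1}s_k<\eta$, so all $H_k\succ0$. Also $Z(ZE^{-1}Z+\epsilon I)^{-1}Z\preceq E$, so the objective in \eqref{SDP} is at most $(1+m\epsilon)\sqrt{\tr E}$. Adding $\frac12\Diag(\max_ka_{k,i})$ to $D$ and $\frac12\max_k\sum_id_{k,i}$ to $\eta$ ensures \eqref{C2}. This proves (2).

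If $B_k=\{i\}$, nothing has to be added. When $\omega_{k,i}=0$, take $a_{k,i}=d_{k,i}=0$. Otherwise put $\xi=H_{k-1}^{-1/2}e_i$, $\xi'=H_{k-1}^{-1/2}e_{m+1}$, $\beta=\|\xi'\|/\|\xi\|$, $a_{k,i}=\omega_{k,i}\beta$ and $d_{k,i}=\omega_{k,i}/\beta$. Then $G_k=H_{k-1}-vv^T$ with $v=\sqrt{\omega_{k,i}/(2\beta)}\,(\beta e_i+e_{m+1})$, and
$$v^TH_{k-1}^{-1}v=\omega_{k,i}(\|\xi\|\|\xi'\|+\xi^T\xi').$$
This is the largest eigenvalue of $\omega_{k,i}(\xi\xi'^T+\xi'\xi^T)=I-H_{k-1}^{-1/2}H_kH_{k-1}^{-1/2}$, so it is less than $1$. Hence $G_k\succ0$, which gives the equality in (1).
\end{proof}

\begin{lemma}\label{L5}
Let $\sigma$ consist of $t\geq2$ sweeps through a partition of $\{1,\dots,m\}$ into consecutive intervals $I_1,\dots,I_n$. For every $\epsilon>0$ there are weights $\omega_{k,i}\leq1/(t-1)$ with $r(\omega)\leq(\rho(\Gamma)+\epsilon)/(t-1)$.
\end{lemma}
\begin{proof}
Let $v_j$ be the indicator vector of $I_1\cup\dots\cup I_j$, $0\leq j\leq n$. The points $Zv_j$ are vertices of the polygon, so they lie in an ellipsoid with some center $o$ and with $\sqrt{\tr E}\leq\rho(\Gamma)+\epsilon$. Projecting $o$ onto their convex hull in the $E^{-1}$ norm preserves this. So we may assume $o=\sum_h\mu_hZv_h$ for a probability vector $(\mu_0,\dots,\mu_n)$.

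For $i\in I_j$, let $(t-1)\omega_{k,i}$ equal $\sum_{h<j}\mu_h$ in the first sweep, $\sum_{h\geq j}\mu_h$ in the last sweep, and $1$ in the others. Then $s_K=\one$. After the batch $I_j$, the point $(t-1)Zs_k+o$ equals
$$\sum_h\mu_hZv_{\max\{j,h\}},\qquad Zv_j,\qquad\sum_h\mu_hZv_{\min\{j,h\}}$$
in the first, an intermediate and the last sweep, respectively. All these points lie in the ellipsoid.
\end{proof}

\begin{theorem}[Perimeter and ellipsoid]\label{T2}
\begin{itemize}
\item[\textnormal{(1)}] For $t\geq1$ Jacobi sweeps, $\cE(\sigma,\Gamma)=\Lambda\operatorname{per}(\Gamma)/(2t)$.
\item[\textnormal{(2)}] For $t\geq2$ Gauss-Seidel sweeps, $\Lambda\rho(\Gamma)/t\leq\cE(\sigma,\Gamma)\leq\Lambda\rho(\Gamma)/(t-1)$.
\item[\textnormal{(3)}] For $t\geq2$ sweeps through consecutive groups of at most $p$ blocks,
$$\cE(\sigma,\Gamma)\leq\frac\Lambda{t-1}\Big(\rho(\Gamma)+\frac12\sqrt{p\tr\Gamma}\Big).$$
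\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{T1} it suffices to estimate $\kappa$.

\noindent Proof of (1). By \eqref{C2}, $D\succeq\frac12\Diag(a_{k,1},\dots,a_{k,m})$ and $\eta\geq\frac12\sum_id_{k,i}$. So for each $k$ the objective is at least
$$\frac14\sum_i(a_{k,i}\Gamma_{ii}+d_{k,i})\geq\frac12\sum_i\omega_{k,i}\sqrt{\Gamma_{ii}}.$$
Averaging over $k$ gives the lower bound. For the upper bound take $\omega_{k,i}=1/t$, so that $Zs_k=0$ and $r(\omega)=0$. Apply Lemma \ref{L4}(2) with $a_{k,i}=(\Gamma_{ii}+\epsilon)^{-1/2}/t$ and $d_{k,i}=(\Gamma_{ii}+\epsilon)^{1/2}/t$, and let $\epsilon\to0$.

\noindent Proof of (2). The upper bound follows from Lemmas \ref{L4}(1) and \ref{L5}. For arbitrary weights, the averages $\bar s_j=\frac1t\sum_{h=0}^{t-1}s_{hm+j}$ satisfy $\bar s_j=\bar s_0+u_j/t$. An ellipsoid that contains all $Zs_k$ contains all $Z\bar s_j$, so $r(\omega)\geq\rho(\Gamma)/t$.

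\noindent Proof of (3). Use Lemma \ref{L5} and Lemma \ref{L4}(2), with $a_{k,i}=\beta/(t-1)$ and $d_{k,i}=1/(\beta(t-1))$ for $i\in B_k$. Then take the infimum over $\beta>0$.
\end{proof}

\subsection{Fixed sequential orders for Example \ref{E2}}
For $\Gamma=R^2\Pi$, Theorem \ref{T2}(1) gives the Jacobi value $R\Lambda\sqrt{m(m-1)}/(2t)$. Sequential updates are much better, but no fixed order avoids a logarithm. Its constant $1/\pi$ is the one known from triangular truncation \cite{M}.

\begin{theorem}\label{T3}
\begin{itemize}
\item[\textnormal{(1)}] $\rho(R^2\Pi)\leq R\sqrt m(\ln m+1)/\pi$. Hence $t\geq2$ Gauss-Seidel sweeps give $\cE(\sigma,R^2\Pi)\leq R\Lambda\sqrt m(\ln m+1)/(\pi(t-1))$.
\item[\textnormal{(2)}] Every fixed schedule of $K=tm$ single-block batches that contains all blocks satisfies $\cE(\sigma,R^2\Pi)\geq R\Lambda\sqrt m(\ln m-1)/(\pi t)$.
\end{itemize}
\end{theorem}
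\begin{proof}
By scaling let $R=1$, so that $Z=\Pi$.

\noindent Proof of (1). Let $\theta\neq1$ be an $m$th root of unity. The corresponding coefficient of $\Pi u_j$ in the unitary Fourier basis is $m^{-1/2}(\theta-\theta^{j+1})/(1-\theta)$. After subtracting the centroid of the $m$ vertices, it has modulus $m^{-1/2}/|1-\theta|$ for every $j$. Put $h=\frac1m\sum_{\theta\neq1}|1-\theta|^{-1}$. Let $E$ be the real circulant matrix with eigenvalues $h/|1-\theta|$, and eigenvalue $\epsilon$ on $\one$. Every centered vertex $x$ has $x^TE^{-1}x=1$, and $\tr E=mh^2+\epsilon$. So $\rho(\Pi)\leq\sqrt m\,h$. By convexity,
$$h\leq\frac1{2m}\int_{1/2}^{m-1/2}\frac{ds}{\sin(\pi s/m)}=\frac1\pi\ln\cot\frac\pi{4m}\leq\frac{\ln m+1}\pi.$$

\noindent Proof of (2). Fix weights $\omega$ and an ellipsoid $E$ that encloses all $\Pi s_k$. Let $\gamma$ be the closed piecewise linear curve through these points which spends time $\omega_{k,i}$ on step $k$, where $B_k=\{i\}$. It has period $m$, and its velocity equals each $\Pi e_i$ for total time $1$. Let $\hat\gamma_j$ be its Fourier coefficients, with frequencies $\xi_j=2\pi j/m$. Parseval's identity gives
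$$\sum_j\hat\gamma_j^*E^{-1}\hat\gamma_j\leq1,\qquad\sum_j\xi_j^2\,\hat\gamma_j^*E\hat\gamma_j=\frac{\tr(\Pi E\Pi)}m\leq\frac{\tr E}m.$$
By the Cauchy-Schwarz inequality and $\int_0^\infty4\sin^2(\xi h/2)h^{-2}dh=\pi|\xi|$,
$$\sqrt{\frac{\tr E}m}\geq\sum_j|\xi_j|\|\hat\gamma_j\|^2=\frac1\pi\int_0^\infty\frac1m\int_0^m\frac{\|\gamma(s+h)-\gamma(s)\|^2}{h^2}\,ds\,dh.$$
Let $n(s)$ be the number of steps that meet $(s,s+h)$. Its mean over $s$ is at most $1+th$. We have $\gamma(s+h)-\gamma(s)=\Pi v$, where $\one^Tv=h$ and $v$ has at most $n(s)$ nonzero entries. So $\|\Pi v\|^2\geq h^2/n(s)-h^2/m$. Jensen's inequality gives
$$\sqrt{\frac{\tr E}m}\geq\frac1\pi\int_0^{(m-1)/t}\Big(\frac1{1+th}-\frac1m\Big)dh\geq\frac{\ln m-1}{\pi t}.$$
Apply Lemma \ref{L4}(1) and Theorem \ref{T1}.
\end{proof}

\subsection{Adaptive and parallel schedules for Example \ref{E2}}
The certificate in Theorem \ref{T1} depends on the whole schedule, so it says nothing about greedy or other adaptive rules. We obtain causal certificates from upper envelopes of logarithmic bumps. For an integer $J\geq1$ and a finite set $T\subset\mathbb Z$, define on $\mathbb Z$
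$$\psi(u)=\sum_{j=|u|+1}^J\frac1j,\qquad\phi_T(u)=\max_{n\in T}\psi(u-n),\qquad\phi_\emptyset=0.$$
To the left of a point of $T$, the function $\phi_T$ does not depend on the larger points of $T$. This will give causality. The next lemma will give the Gram bound. We write $\nabla\phi(u)=\phi(u)-\phi(u-1)$.

\begin{lemma}\label{L6}
There is an absolute constant $C_0$ such that every $g\in\ell^2(\mathbb Z)$ admits a nonnegative sequence $g^\sharp$ with $\|g^\sharp\|\leq C_0\|g\|$ and
$$|\langle g,\nabla\phi_T\rangle|\leq\sum_{n\in T}g^\sharp(n)$$
for all $J$ and all finite sets $T$ of integers of equal parity.
\end{lemma}
\begin{proof}
We use the classical fact that the discrete Hardy-Littlewood maximal operator and the discrete maximal Hilbert transform,
$$\mathcal Mg(n)=\sup_{r\geq0}\frac1{2r+1}\sum_{|u|\leq r}|g(n+u)|,\qquad\mathcal Sg(n)=\sup_{r\geq1}\Big|\sum_{0<|u|\leq r}\frac{g(n+u)}u\Big|,$$
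are bounded on $\ell^2(\mathbb Z)$; see, for example, \cite{HMW}. Take $g^\sharp=\mathcal Sg+26\mathcal Mg$.

The sequence $\chi=\nabla\psi$ has $\chi(j)=-1/j$ and $\chi(1-j)=1/j$ for $1\leq j\leq J$, and vanishes elsewhere. Insert the points of $T$ in increasing order, and let $\delta$ be the increase of the envelope when $n$ is inserted. If the preceding point is $n-2h$, then $\delta(n+u)$ equals $\psi(u)-\psi(u+2h)$ for $u\geq-h$, and vanishes for $u\leq-h$. Hence
$$\nabla\delta(n+u)=\big(\chi(u)-\chi(u+2h)\big)1_{u>-h}.$$
With $h=J$, this formula also holds for the first point of $T$.

Put $r=\min\{h,J\}$. The sequence $\chi(u)1_{-h<u\leq h}$ differs from $-u^{-1}1_{0<|u|\leq r}$ by at most $(1+u^2)^{-1}+r^{-1}1_{|u|\leq r}$. For $-h<u\leq h$ we have $|\chi(u+2h)|\leq1/h$. For $u>h$, the difference $|\chi(u)-\chi(u+2h)|$ is at most $2h/u^2$ if $u+2h\leq J$. It equals $1/u\leq3/J$ if $u\leq J<u+2h$, and it vanishes if $u>J$. Altogether $\nabla\delta(n+u)$ differs from $-u^{-1}1_{0<|u|\leq r}$ by at most
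$$\Psi(u)=\frac1{1+u^2}+\frac{1_{|u|\leq r}}r+\frac{2h}{\max\{h,|u|\}^2}+\frac{3\cdot1_{|u|\leq J}}J.$$
This sequence is even, nonincreasing in $|u|$, and has sum at most $26$. It is thus a nonnegative combination of centered averages with total weight at most $26$. So $|\langle g,\nabla\delta\rangle|\leq g^\sharp(n)$. Summing over $n\in T$ finishes the proof.
\end{proof}

\begin{theorem}[Adaptive batches]\label{T4}
There is an absolute constant $c>0$ such that, for $m\geq2$, $1\leq p\leq m$ and $t:=pK/m\geq4$,
$$c\,\frac{R\Lambda\sqrt m}t\big(\sqrt p+\ln m\big)\leq\cE_{p,K}(R^2\Pi)\leq\frac{6R\Lambda\sqrt m}t\Big(\frac{\sqrt p}2+\frac{\ln m+1}\pi\Big).$$
\end{theorem}
\begin{proof}
Let $R=\Lambda=1$. For the upper bound, split the blocks into $n=\lceil m/p\rceil\leq2m/p$ consecutive groups of size at most $p$, and make $\lfloor K/n\rfloor$ sweeps. Since $K/n\geq t/2\geq2$, we have $\lfloor K/n\rfloor-1\geq K/(3n)\geq t/6$. Now apply Theorems \ref{T2}(3) and \ref{T3}(1).

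For the lower bound we construct two causal families and use Lemma \ref{L2}(2). The $j$th call to a block is \emph{early} if $j\leq2t$. Let $B_k'\subset B_k$ be the set of blocks whose call in round $k$ is early. It depends only on $B_1,\dots,B_k$. There are at most $tm$ calls, so at least $m/2$ blocks have only early calls. Consequently, if $\langle y,c_{k,i}\rangle\geq0$ for all calls and $\langle y,c_{k,i}\rangle\geq v\geq0$ for early calls, the certificate has value at least $mv/2$.

\emph{The term $\sqrt p$.} Use Lemma \ref{L3} with $\cX_k=\R^{m+1}$ and $y_k=K^{-1/2}e_{m+1}$. Let $\zeta_i$ have component $(2t)^{-1/2}e_i$ in $\cX_k$ if $i\in B_k'$, and zero otherwise. The $\zeta_i$ are orthogonal and have norm at most $1$. So the vectors $z_i=\zeta_i-\frac1m\sum_j\zeta_j$ have Gram matrix $\preceq\Pi$. The component $z_{k,i}$ depends only on $B_k'$, so the family is causal. By \eqref{layer}, $\langle y,c_{k,i}\rangle=\|z_{k,i}\|/(2\sqrt K)\geq0$. For an early call, $\|z_{k,i}\|\geq(1-1/m)/\sqrt{2t}$. Hence
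\begin{equation}\label{LB1}
\cE_{p,K}(\Pi)\geq\frac m{8\sqrt{2tK}}=\frac{\sqrt{mp}}{8\sqrt2\,t}.
\end{equation}

\emph{The logarithmic term.} Assume $p\leq m/2$, and put $J=\lfloor m/(2p)\rfloor\leq K/2$. For $s=0,1,\dots$, stage $s$ consists of the rounds $k=sJ+j\leq K$ with $1\leq j\leq J$. It owns the coordinates $4Js+1,\dots,4J(s+1)$ of $\cX=\R^N$, where $N=4J\lceil K/J\rceil\leq6K$. Give round $k$ the position $n_k=4Js+J+2j$, and set
$$V_k=W_{k,i}=\operatorname{span}\{e_1,\dots,e_{n_k}\},\qquad y=N^{-1/2}\one.$$
The positions are increasing and have equal parity. The bump $\psi(\cdot-n_k)$ vanishes outside the open interval $(4Js,4J(s+1))$.

Let $T_i=\{n_k:i\in B_k'\}$ and $\zeta_i=\nabla\phi_{T_i}\in\R^N$. The restriction of $\zeta_i$ to a stage is $\nabla\phi_T$, where $T$ is the part of $T_i$ in that stage, and its entries sum to zero. Let $\zeta^{(s)}$ be the restriction of $\sum_i\zeta_i$ to stage $s$. Let $I_s$ be the set of blocks not called in that stage, so that $|I_s|\geq m-pJ\geq m/2$. Define
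$$z_i=\gamma(\zeta_i-\zeta_i'),\qquad\zeta_i'=\sum_{s:\,i\in I_s}\frac{\zeta^{(s)}}{|I_s|},\qquad\gamma=\frac1{C_0\sqrt{12tp}}.$$
Then $\sum_iz_i=0$.

We check the Gram bound. Let $g\in\R^N$, extended by zero. We have $|T_i|\leq2t$, and each position belongs to at most $p$ of the sets $T_i$. Lemma \ref{L6} and the Cauchy-Schwarz inequality give
\begin{align*}
\sum_i\langle g,\zeta_i\rangle^2&\leq2tp\sum_kg^\sharp(n_k)^2\leq2tpC_0^2\|g\|^2,\\
\sum_i\langle g,\zeta_i'\rangle^2&\leq m\Big(\frac{2p}m\sum_kg^\sharp(n_k)\Big)^2\leq\frac{4p^2K}mC_0^2\|g\|^2=4tpC_0^2\|g\|^2.
\end{align*}
So $\sum_i\langle g,z_i\rangle^2\leq\|g\|^2$, which means that the Gram matrix of the $z_i$ is $\preceq I$. As they sum to zero, it is $\preceq\Pi$.

We check causality. Let $i\in B_k$, with round $k$ in stage $s$. The entries of $z_i$ in earlier stages are determined by the batches up to the end of those stages. In stage $s$ we have $i\notin I_s$, so $z_i$ agrees there with $\gamma\nabla\phi_{T_i}$. If the call is early, then $n_k\in T_i$, and later points of $T_i$ do not affect $\phi_{T_i}$ up to $n_k$. If it is not early, $T_i$ has no later points. In both cases $c_{k,i}$ depends only on $B_1,\dots,B_k$.

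Finally, completed stages contribute zero to $\langle y,c_{k,i}\rangle$. Therefore
$$\langle y,c_{k,i}\rangle=\gamma N^{-1/2}\phi_{T_i}(n_k)\geq0.$$
For an early call, $\phi_{T_i}(n_k)=\psi(0)\geq\ln(J+1)\geq\ln(m/(2p))$. Hence
\begin{equation}\label{LB2}
\cE_{p,K}(\Pi)\geq\frac{m\gamma}{2\sqrt{6K}}\ln\frac m{2p}=\frac{\sqrt m}{12\sqrt2\,C_0t}\ln\frac m{2p}.
\end{equation}
For $p>m/2$ the last expression is negative, so the bound holds trivially. Since $\ln m\leq\ln(m/(2p))+\sqrt{2p}$, the lower bound follows from \eqref{LB1} and \eqref{LB2}.
\end{proof}

\begin{remark}
On $\cP(R^2\Pi)$, the optimal number of rounds for a sufficiently small gap $\varepsilon$ is thus of order
$$\frac{R\Lambda m^{3/2}}\varepsilon\Big(\frac{\ln m}p+\frac1{\sqrt p}\Big).$$
It decreases like $1/p$ for $p\leq\ln^2m$, and like $1/\sqrt p$ for larger $p$. Adaptive selection gains at most a constant factor over cyclic sweeps through fixed groups.
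\end{remark}

\section{Conclusions}
For deterministic methods that use block subproblems on a fixed schedule, we have determined the minimax primal-dual gap on every class $\cP(\Gamma)$. The prediction step of Zhang, Xia and Li comes arbitrarily close to it, once the averaging parameter depends on the block and the correction uses a varying metric. On $\cP(R^2\Pi)$ and for large $t$, this lowers the worst-case gap of their Gauss-Seidel algorithm from order at least $m/t$ to order $\sqrt m\ln m/t$. No deterministic selection rule does better by more than a constant factor.

The minimax lower bounds use a dimension that grows with the number of rounds, and only subproblems are counted, not the arithmetic of the correction step. Our arguments do not cover randomized methods or fixed dimension, and they leave open the exact value for adaptive schedules and general $\Gamma$.

\end{document}
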